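# How Long Do Rewards Stay Private in Fully Decentralized MARL Policy Evaluation? Tight Exposure Times for Local TD Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In fully decentralized multi-agent policy evaluation, agents keep their rewards private by exchanging temporal-difference (TD) parameters instead. We ask how long this protection lasts. We answer the question for the local TD-update algorithm of Hairi, Zhang and Liu on a ring of $N$ agents, with exact messages and no noise other than that of the rewards.

Fix the environment and ignore polynomial factors. With symmetric weights, one curious agent needs $\exp(\Theta(\sqrt d))$ rounds to learn the binary reward table of an agent $d$ hops away. With asymmetric weights it needs $\exp(\Theta(d^{1/3}))$ rounds upstream and $\exp(\Theta(d))$ rounds downstream. The lower bounds hold for each individual agent and against every estimator.

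We also determine what local steps contribute. With $n$ signed indicator features and $K$ local steps per round, exposing a symmetric ring takes $\exp(\Theta(\min\{\sqrt N,NK/n\}))$ rounds. For $n=N$, vanilla decentralized TD therefore reveals every table in polynomially many rounds, whereas $\sqrt N$ local steps raise this to $\exp(\Theta(\sqrt N))$.

## 1 Introduction

**1) Background and Motivation:** In fully decentralized multi-agent reinforcement learning (MARL), all agents watch one global state and each receives its own reward. The goal of policy evaluation (MARL-PE) is the value function of the average of these rewards. Because rewards are regarded as private, neighbors exchange only TD parameters [1–3]. Hairi, Zhang and Liu [1] showed that taking $K$ local TD steps between exchanges cuts the number of rounds to $\mathcal O(\epsilon^{-1/2}\log(1/\epsilon))$. They make no formal claim about what the exchanged parameters reveal.

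There is reason for concern. The trajectory is public, so every message is a known linear function of all past rewards, and its coefficients change from round to round. Over time, even low-dimensional messages might determine entire reward tables. This raises two questions:

1. *After how many rounds can an agent that follows the protocol learn the rewards of an agent $d$ hops away?*
2. *Do local TD steps, which were introduced to save communication, also postpone this moment?*

We answer both on the ring, the network used in the synthetic experiments of [1].

**2) Technical Challenges:**

- *Exact messages:* A TD step adds reward noise in one direction only. All other directions of a parameter are forwarded without noise, so a privacy proof cannot treat messages as noisy measurements.
- *Bootstrapping:* Changing one state alters the current update, the matrices that propagate earlier updates, and the average-reward tracker in later updates. An attack must separate these effects uniformly in $K$.
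- *Individual guarantees:* A bound on the total information leaked does not say which agents are safe. An adversary who knows all tables but one learns the last in polynomially many rounds, so any longer protection must come from uncertainty about the other agents.

**3) Main Results and Contribution:**

- We show that least squares recovers the binary reward table of agent $i$ in $\mathrm{poly}(N)\,e^{\mathcal O(D(i))}$ rounds, for every $K$ (Theorem 1). The exponent $D(i)$ is explicit.
- We prove a matching lower bound. Before this scale, the curious agent's whole view is nearly independent of any given entry of agent $i$'s table (Theorem 2).
- For signed indicator features, we determine the order of the exponent jointly in $N$, $n$ and $K$ (Theorem 3). This separates local TD from vanilla TD superpolynomially.

Section 2 reviews related work. Section 3 gives the model and Section 4 the attack. Section 5 states and discusses the results, and Section 6 concludes. All proofs are in the appendices.

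## 2 Related work

**1) Decentralized policy evaluation:** Consensus-based TD learning was studied in [2, 3], and its local-update version with average rewards in [1]. Liu and Olshevsky [4] communicate only at the end of the run. These works analyze accuracy and communication, not leakage.

**2) Privacy of decentralized learning:** The closest work is by El Mrini, Cyffers and Bellet [5]. They reconstruct the data of non-neighbors by removing the attacker's own contribution and solving a linear system. We borrow both steps. Their criterion for reconstructibility is algebraic. We determine how many rounds reconstruction takes under sampling noise.

Cyffers et al. [6] prove differential privacy bounds for gossip with injected noise that improve with distance. The recent paper [7] bounds the mutual information accumulated over rounds through the subspace that a coalition observes. It is also known that clustered eigenvalues make networks ill-conditioned to control, and hence to observe [8, 9]. To our knowledge, none of these works gives matching superpolynomial bounds for an individual agent, or their dependence on local steps.

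**3) Mathematical tools:** The exponents $1/2$ and $1/3$ come from extremal problems for polynomials with coefficients in $\{-1,0,1\}$, due to Borwein, Erdélyi and Kós [10, 11]. De, O'Donnell and Servedio [12] and Nazarov and Peres [13] applied such bounds to trace reconstruction, and the complex analysis in our Lemma 3 follows these four papers. In trace reconstruction the exponent $1/3$ is a barrier for mean-based algorithms. Here it holds against all estimators. Our Lemma 4 combines output-nulling inputs, familiar from attacks on consensus [14], with the noise-shifting idea used in [15].

## 3 Reward privacy in distributed policy evaluation

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The positive constants $c,C$ depend only on the ring weights and may change between occurrences.

### 3.1 System Model

Agents $0,\dots,N-1$, with $N\ge4$, form a ring. The consensus matrix $A$ has positive entries
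$$A_{j,j+1}=a,\qquad A_{j,j-1}=b,\qquad A_{jj}=a_0=1-a-b.$$
Without loss of generality $a\ge b$.

The policy induces a Markov chain $(s_t)$ on a finite set $\mathcal S$. The features $\phi(s)\in\mathbb R^n$ satisfy $\|\phi(s)\|\le1$, and we write $\phi_t=\phi(s_t)$. At step $t$, agent $i$ receives
$$r^i_t=R^i(s_t)+\xi^i_t,$$
where $R^i:\mathcal S\to[0,1]$ is its private *table*.

The agents run Algorithm 1 of [1] for $L$ rounds, starting from $w^i=0$ and $\mu^i=0$. Round $l$ consists of the steps $t=lK,\dots,(l+1)K-1$. At each of them,
$$w^i\leftarrow B_tw^i+\beta(r^i_t-\mu^i_t)\phi_t,\qquad \mu^i_{t+1}=\mu^i_t+\beta(r^i_t-\mu^i_t),\tag{1}$$
where $B_t=I+\beta\phi_t(\phi_{t+1}-\phi_t)^\top$. Each agent then sends $w^i$ to its neighbors and sets $w^i\leftarrow\sum_jA_{ij}w^j$. Vanilla decentralized TD is the case $K=1$.

**Definition 1 (View).** Agent $0$, the *observer*, follows the protocol and knows the whole model except the *profile* $R=(R^1,\dots,R^{N-1})$. Its view $V_R$ consists of the states $s_0,\dots,s_{KL}$, its own rewards, and the exact messages of agents $1$ and $N-1$.

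Differential values ignore additive constants in the rewards. We therefore fix a reference state $s_\circ$, and call a profile *binary* if its entries lie in $\{0,1\}$ and $R^i(s_\circ)=0$ for all $i$.

**Definition 2 (Exposure exponent).** Let $d(i)=\min\{i,N-i\}$ and
$$D(i)=\begin{cases}\sqrt{d(i)},&a=b,\\ \min\{i^{1/3},\,N-i\},&a>b.\end{cases}$$

When $a>b$, information flows mainly from $j+1$ to $j$. Agent $i$ is then $i$ hops upstream of the observer and $N-i$ hops downstream.

### 3.2 Technical Assumptions

One integer $M\ge\max\{N,|\mathcal S|\}$ bounds all parameters that enter polynomially.

**Assumption 1.** Every transition probability is at least $1/M$.

**Assumption 2.** The $\xi^i_t$ are i.i.d. uniform on $[-\sigma,\sigma]$, with $1/M\le\sigma\le1$. They are independent of the states and tables.

**Assumption 3.** There are states $s^{(1)},\dots,s^{(n)}$ such that $\Phi_0=[\phi(s^{(1)})\cdots\phi(s^{(n)})]$ satisfies $\|\Phi_0^{-1}\|\le M$. Also, for every $s$ there is an $s'$ such that $\phi(s)$ is at distance at least $1/M$ from $\mathbb R\phi(s')$.

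**Assumption 4.** $h:=\beta K\le M^{-C_0}$, for a sufficiently large constant $C_0=C_0(a,b)$.

Positive transitions and uniform noise are as in the synthetic experiments of [1]. Assumption 3 holds for some $M$ whenever the features are nonzero and span $\mathbb R^n$, with $n\ge2$. The convergence theorem of [1] requires $\beta K$ to be exponentially small in $N$. For a fixed environment and large $N$, that condition implies Assumption 4.

Let $\tau$ be the least integer such that, for every initial state and every $\nu$, the state $s^{(\nu)}$ occurs among $s_0,\dots,s_{\tau-1}$ with probability at least $1/2$.

## 4 Reward Reconstruction from Local TD Messages

Let $H$ be $A$ with row and column $0$ deleted, and let $\Gamma_{t',t}=B_{t'-1}\cdots B_t$. For any sequence $(x_t)$, define
$$\tilde x_t=x_t-\beta\sum_{t'<t}(1-\beta)^{t-1-t'}x_{t'}.$$
Thus $r_t-\mu_t=\tilde r_t$.

The parameters of agents $1,\dots,N-1$ depend linearly on their rewards and on the observer's messages. The observer can compute the second contribution and subtract it. For $j\in\{1,N-1\}$ and $l<L$, it obtains
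$$o^j_l=\beta\sum_{t<(l+1)K}\Gamma_{(l+1)K,\,t+1}\,\phi_t\,\big(H^{\,l-\lfloor t/K\rfloor}\tilde r_t\big)_j .\tag{2}$$
For $X:\mathcal S\to\mathbb R^{N-1}$, let $F^j_l(X)$ be the right side of (2) with $r_t=X(s_t)$.

> **Algorithm 1: Least-squares reconstruction**
>
> **Input:** the view and a set $\mathcal R$ of binary profiles, by default all of them.
>
> 1. Compute the vectors $o^j_l$.
> 2. Return any $\hat R\in\mathcal R$ that minimizes $\sum_{l,j}\|o^j_l-F^j_l(\hat R)\|^2$.

Step 2 is an exhaustive search. We count rounds, not computation.

## 5 Exposure Analysis of the Local TD-Update Approach

### 5.1 Supporting Lemmas

Both bounds reduce to a deterministic quantity. For $x\in\mathbb R^{N-1}$ and an integer $G\ge1$, define the *visibility*
$$[x]_G=\sup_{m\ge0}\ \max_{1\le d(j)\le G}|(H^mx)_j|,\qquad [x]=[x]_1 .$$
For a difference $X$ of profiles, let $[X]_G=\max_s[X(s)]_G$. Assumptions 1–4 are in force in all lemmas.

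**Lemma 1.** Let $g=aa_0/(2N^2)$. Then $\|H\|\le e^{-g}$, and $|x_j|\le(2/b)^{d(j)}[x]$ for every $j$. The supremum defining $[x]$ is attained at some $m\le m_0$, where $m_0\le CN^3$. Moreover,
$$\sum_{m\ge0}e^{2hm}\max_{d(j)=1}|(H^mx)_j|\le CN^3[x].\tag{3}$$

The next two lemmas analyze the attack. Visible differences are detected, and a binary difference cannot be too faint.

**Lemma 2.** Suppose $R\in\mathcal R$, $0<\delta\le1$ and $L\ge M^C\delta^{-2}$. Then $[\hat R-R]<\delta$ with probability at least $1-e^{-N}$.

**Lemma 3.** If $x\in\{-1,0,1\}^{N-1}$ and $x_i\ne0$, then $[x]\ge cN^{-3}e^{-CD(i)}$.

The last two lemmas give the converse. Reward noise hides a faint difference, and the agents near a target can compensate for a change in its table.

**Lemma 4.** If two profiles agree on all agents within distance $G$ of the observer, then
$$\mathrm{TV}(V_R,V_{R'})\le(MKL)^C\,[R'-R]_G^{1/2}+nL\,2^{-\lfloor GK/\tau\rfloor}.$$

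**Lemma 5.** Fix an agent $i$, let $G=\lfloor d(i)/2\rfloor$, and suppose $\log N\le\lambda\le cD(i)$. Let $x_1,\dots,x_{N-1}$ be i.i.d. in $[0,1]$. There are an interval $J\ni i$ of agents at distance greater than $G$, and a finite-valued function $\Sigma$ of $x_J$, such that:

1. The mutual information satisfies $\mathrm I(x_i;\Sigma(x_J))\le C(\lambda/D(i))^{3/2}$.
2. If $x,x'\in[0,1]^{N-1}$ agree outside $J$ and $\Sigma(x_J)=\Sigma(x'_J)$, then $[x-x']_G^2\le CN^5e^{-\lambda}$.

### 5.2 Main Results

**Theorem 1 (Exposure).** Suppose Assumptions 1–4 hold, $K\ge1$, and $R$ is binary. With probability at least $1-e^{-N}$, Algorithm 1 returns $\hat R^i=R^i$ simultaneously for all $i$ such that
$$L\ge M^Ce^{CD(i)}.$$

**Theorem 2 (Protection).** Suppose Assumptions 1–4 hold. Let the entries $R^j(s)\in[0,1]$ be independent, with laws that may depend on $s$ but not on $j$. For every agent $i\neq0$ and state $s$, the joint law of $(R^i(s),V_R)$ is within total variation distance
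$$C\left(\frac{\log(MKL)}{\min\{D(i),\,Kd(i)/\tau\}}\right)^{3/4}\tag{4}$$
of the product of its marginals. In particular, if $R^i(s)$ is a fair bit, no estimator guesses it with probability exceeding $1/2$ plus (4).

Since $d(i)\ge D(i)$, the two theorems match up to constants in the exponent whenever $\tau$ is fixed or $K\ge\tau$. The next result shows that the second term in the minimum is needed.

The *signed indicator instance* has $\mathcal S=\{\pm1,\dots,\pm n\}$ with $n\ge6$, features $\phi(\pm\nu)=\pm e_\nu$, i.i.d. uniform states, and $\sigma=1/5$. It satisfies the assumptions of [1]. It also satisfies Assumptions 1–3 with $M=\max\{N,2n\}$.

**Theorem 3 (Effect of local steps).** Consider the signed indicator instance under Assumption 4. Let
$$D^*=\min\{N^\gamma,\ NK/n\},$$
where $\gamma=1/2$ if $a=b$ and $\gamma=1/3$ if $a>b$.

1. In $M^Ce^{CD^*}$ rounds, the observer can recover any binary profile with probability at least $1-e^{-N}$.
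2. Let the binary profile be uniformly random, $d(i)\ge N/4$ and $s\ne s_\circ$. Guessing $R^i(s)$ with probability $2/3$ requires $MKL\ge e^{cD^*}$.

### 5.3 Discussion

**1) Consequences for the schedule of [1]:** That schedule has $K,L=\Theta(\epsilon^{-1/2}\log(1/\epsilon))$ and $\beta K=\Theta(\sqrt\epsilon)$. Fix the environment and let $\epsilon\le M^{-C}$. Then $\log L$ and $\log(MKL)$ are both $\Theta(\log(1/\epsilon))$, which gives Table 1.

**Table 1: Exposure of binary tables in a fixed environment.** Factors polynomial in $N$ and $K$ are omitted from the round counts, and radii are capped by the size of the ring.

| Weights and direction | Rounds to reach distance $d$ | Radius exposed by the schedule of [1] |
|---|---|---|
| Symmetric | $\exp(\Theta(d^{1/2}))$ | $\Theta(\log^2(1/\epsilon))$ |
| Asymmetric, upstream | $\exp(\Theta(d^{1/3}))$ | $\Theta(\log^3(1/\epsilon))$ |
| Asymmetric, downstream | $\exp(\Theta(d))$ | $\Theta(\log(1/\epsilon))$ |

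The convergence theorem of [1] assumes $\beta K\le\eta^{N-1}/(4(1-\eta^{N-1}))$, where $\eta\le1/3$ is a lower bound on the weights. Any such run with $\beta KL\ge1$ has $L\ge3^{N-1}$. For large $N$, Theorem 1 therefore exposes every binary table within a vanishing fraction of the run.

**2) Comparison with the vanilla approach:** Take $n=N$ and $a=b$ in Theorem 3. Vanilla TD exposes all tables in polynomially many rounds. The exponent then grows linearly in $K$ until $K$ reaches order $\sqrt N$, where it saturates. The faster attack for small $K$ uses exact arithmetic, as the model of [1] permits.

**3) Comparison with differential privacy:** Equation (6) below, taken at $q=1$, gives $[e_i]\ge cN^{-3}$. By Lemma 2, two known binary profiles that differ in one agent can be distinguished in $M^C$ rounds. A guarantee for neighboring inputs, in the style of [6], therefore cannot reach the horizons of Theorem 2.

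## 6 Conclusion

We determined, up to constants in the exponent, how long local TD updates on a ring conceal a binary reward table. The answer depends on distance, on the symmetry of the weights and, for high-dimensional features, on the number of local steps. Our results concern one observer and mean rewards that depend only on the state. Other networks, the sharp constants, and a computationally efficient version of Algorithm 1 are not addressed here.

## A Proofs for the Attack

### A.1 Proof of Lemma 1

Extend $x$ by $x_0=0$. Since $A$ is doubly stochastic,
$$\|x\|^2-\|Ax\|^2=\sum_i\sum_{j<k}A_{ij}A_{ik}(x_j-x_k)^2\ge aa_0\sum_i(x_{i+1}-x_i)^2\ge\frac{aa_0}{N^2}\|x\|^2 .$$
Together with $\|Hx\|\le\|Ax\|$, this gives $\|H\|\le e^{-g}$.

With the entries at $0$ and $N$ set to zero,
$$(H^{m+1}x)_j=a(H^mx)_{j+1}+a_0(H^mx)_j+b(H^mx)_{j-1}.$$
Solve for the entry farther from the observer and induct on the distance. This gives $\sup_m|(H^mx)_j|\le(2/b)^{d(j)-1}[x]$.

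Put $m_0=\lceil g^{-1}\log(\sqrt N(2/b)^N)\rceil$. For $d(j)=1$, we obtain
$$|(H^mx)_j|\le\min\{1,e^{-g(m-m_0)}\}\,[x].$$
The remaining claims follow, because Assumption 4 gives $hm_0\le1$ and $4h\le g$. ∎

### A.2 Proof of Lemma 2

Fix $R'\in\mathcal R$ such that $X=R'-R$ has $\Delta:=[X]\ge\delta$. Choose $j\in\{1,N-1\}$ and $m\le m_0$ attaining $[X]$, and put $f_k(s)=(H^kX(s))_j$. Then $\|f_m\|_\infty=\Delta$ and $f_m(s_\circ)=0$. The last display of A.1 gives $\sum_ke^{2hk}\|f_k\|_\infty\le CN^3\Delta$.

**Step 1: changing one state.** Fix $l>m$ and write $k(t)=l-\lfloor t/K\rfloor$. Then
$$F:=F^j_l(X)=\beta\sum_{t<(l+1)K}\Gamma_{(l+1)K,\,t+1}\,\phi_t\,\big(f_{k(t)}(s_t)-\bar f_t\big),$$
where $\bar f_t=\beta\sum_{t'<t}(1-\beta)^{t-1-t'}f_{k(t)}(s_{t'})$.

Take $t$ in round $l-m$, and change $s_t$ from $s'$ to $s$.

- In summand $t$, neither $\Gamma$ nor $\bar f_t$ changes, and $\|\Gamma-I\|\le e^{2h(m+1)}-1\le ChN^3$.
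- In a summand $t'<t$, only the factors $B_{t-1}$ and $B_t$ can change, each by at most $4\beta$.
- In a summand $t'>t$, only $\bar f_{t'}$ changes, by at most $2\beta\|f_{k(t')}\|_\infty$.

So each summand $t'\ne t$ changes by at most $C\beta^2e^{2hk(t')}\|f_{k(t')}\|_\infty$. There are $K$ summands for each value of $k$. Hence $F$ changes by
$$\beta\Big(\phi(s)(f_m(s)-\bar f_t)-\phi(s')(f_m(s')-\bar f_t)\Big)+\mathcal O(\beta hN^3\Delta).\tag{5}$$

**Step 2: signal in one round.** Let $\mathcal I$ consist of every second step of round $l-m$, starting with the first, so that $|\mathcal I|\ge K/2$. Condition on all states outside $\mathcal I$. By the Markov property and Assumption 1, the remaining states are independent, and each takes every value with probability at least $M^{-2}$.

For $t\in\mathcal I$, average (5) over the other states in $\mathcal I$. This replaces $\bar f_t$ by a number $c_t$ that does not depend on $s$ or $s'$. Since $f_m(s_\circ)=0$, some $s$ has $|f_m(s)-c_t|\ge\Delta/2$. Choose $s'$ by Assumption 3. Assumption 4 then gives
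$$\big\|\mathbb E[F\mid s_t=s]-\mathbb E[F\mid s_t=s']\big\|\ge\frac{\beta\Delta}{4M}.$$
The centered variables $\mathbb E[F\mid s_t]-\mathbb EF$ are orthogonal. By Bessel's inequality,
$$\mathbb E\|F-\mathbb EF\|^2\ge cM^{-6}K\beta^2\Delta^2 .$$

Let $F'$ be a conditionally independent copy of $F$. By (5), the Doob martingale of $F-F'$ has at most $2K$ increments, each of norm at most $C\beta\Delta$. Burkholder's inequality in Hilbert space gives $\mathbb E\|F-F'\|^4\le CK^2\beta^4\Delta^4$.

Apply the Paley–Zygmund inequality to $\|F-F'\|^2$, and use $\|F-F'\|\le\|F\|+\|F'\|$. With conditional probability at least $M^{-C}$, we get $\|F\|^2\ge M^{-C}K\beta^2\delta^2$.

**Step 3: many rounds.** Let $l$ run over the positive multiples of $m_0+2$ below $L$. The events for earlier values of $l$ are determined by states that Step 2 conditions on. So the number of successes dominates a binomial variable. By the Chernoff bound, except with probability $\exp(-L/M^C)$,
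$$\mathcal E:=\sum_{l,j}\|F^j_l(X)\|^2\ge M^{-C}LK\beta^2\delta^2 .$$

**Step 4: noise.** Given the states, $o=F(R)+\mathcal T\xi$ for a linear map $\mathcal T$. The map $x\mapsto\tilde x$ has $\ell_2$ operator norm at most $2$. Apply Cauchy–Schwarz within each round of (2), and Young's convolution inequality across rounds. This gives
$$\|\mathcal T\|\le2\beta\sqrt K\sum_{k\ge0}e^{2h(k+1)-gk}\le C\beta\sqrt K\,N^2 .$$

Algorithm 1 can return $R'$ only if $2\langle F(X),\mathcal T\xi\rangle\ge\mathcal E$. On the event of Step 3, Hoeffding's inequality bounds the probability of this by
$$\exp\!\big(-\mathcal E/(8\|\mathcal T\|^2)\big)\le\exp(-L\delta^2/M^C).$$
A union bound over at most $2^{M^2}$ profiles completes the proof. ∎

### A.3 Proof of Lemma 3

For any $x\in\mathbb R^{N-1}$, let $Q_x(q)=\sum_jx_jq^j$. For $|z|\le1$, let $u=\sum_mz^mH^mx$, with $u_0=u_N=0$. Then
$$x_j=u_j-z(au_{j+1}+a_0u_j+bu_{j-1}).$$
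Multiply by $q^j$ and sum over $j$. For every $q\ne0$ with $q=z(a+a_0q+bq^2)$, the interior terms cancel, leaving
$$Q_x(q)=z\,(au_1+bq^Nu_{N-1}).\tag{6}$$

Define
$$\Omega=\{q:\ |q|\le1,\ |q|\le|a+a_0q+bq^2|\}.$$
By (3) and (6), $\max_\Omega|Q_x|\le CN^3[x]$. With $v=1-q$, a nonzero point of the closed unit disc lies in $\Omega$ exactly when
$$|1+(a-b)v+av^2/q|\ge1.\tag{7}$$

Now let $x$ be as in the lemma. Write $Q_x=q^kp(q)$, with $1\le k\le i$ and $|p(0)|=1$. Then $|p(1/4)|\ge2/3$ and $|p(q)|\le1/(1-|q|)$.

For $0<\varepsilon\le1/2$, consider the circle $q(\psi)=\frac14+(\frac34-\varepsilon)e^{\mathrm i\psi}$, $|\psi|\le\pi$. On it $1-|q|\ge c\psi^2$, so $\int\log^+|p(q(\psi))|\,d\psi\le C$. Subharmonicity of $\log|p|$ gives, for $0<\theta\le1$,
$$\max_{|\psi|\le\theta}|p(q(\psi))|\ge e^{-C/\theta}.\tag{8}$$

*Case $a>b$.* Put $C_1=8/(a-b)$, $\theta=k^{-1/3}/C_1$ and $\varepsilon=C_1\theta^2$. On the arc in (8), $\operatorname{Re}v\ge\varepsilon$ and $|v|\le2\theta\le1/4$. The expression inside (7) has real part at least $1+(a-b)\varepsilon-2|v|^2\ge1$, so the arc lies in $\Omega$.

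Also $|q|\ge1-\varepsilon-\theta^2$ on the arc. Hence
$$\max_\Omega|Q_x|\ge e^{-Ck\theta^2-C/\theta}\ge e^{-Ci^{1/3}}.$$
Lemma 1 supplies the other bound, $[x]\ge e^{-C(N-i)}$.

*Case $a=b$.* Put $\theta=k^{-1/2}/10$, $\varepsilon=4\theta$ and $q_0=1-4\theta$. The arc lies within distance $\theta$ of $q_0$. On the disc $|q-q_0|\le2\theta$ we have $|2\theta p|\le1$.

Slit this disc along the segment $[q_0-\theta,q_0+\theta]$. By scale invariance, the harmonic measure of the segment is at least an absolute constant on $|q-q_0|\le\theta$. The two-constants theorem and (8) give $|p|\ge e^{-C/\theta}$ somewhere on the segment.

The segment lies in $\Omega$ by (7). Hence $\max_\Omega|Q_x|\ge e^{-Ck\theta-C/\theta}\ge e^{-C\sqrt i}$. Reflecting the ring replaces $i$ by $N-i$. ∎

### A.4 Proof of Theorem 1

Apply Lemma 2 with $\delta=(M^C/L)^{1/2}$. If $\hat R^i(s)\ne R^i(s)$ for some $s$, Lemma 3 gives $[\hat R-R]\ge cN^{-3}e^{-CD(i)}$. With a large enough constant in the theorem, this exceeds $\delta$ for every $i$ covered by the statement. ∎

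## B Proofs for the Protection Bound

### B.1 Proof of Lemma 4

Put $Z=\{j:1\le d(j)\le G\}$, $X=R'-R$, $\Delta=[X]_G$ and $T=KL$. Call a state sequence *good* if every $G$ consecutive rounds contain a visit to each $s^{(\nu)}$. By the definition of $\tau$, this fails with probability at most $nL2^{-\lfloor GK/\tau\rfloor}$.

Fix a good sequence. We construct a deterministic shift $\zeta$, supported on $Z$, such that the runs $(R,\xi)$ and $(R',\xi+\zeta)$ give the same view.

**Step 1: construction.** Let $\hat Y^j_t$ be the difference between the two runs' parameters just before step $t$, computed with consensus matrix $H$. This is the true difference as long as the observer has received identical messages.

For $j\in Z$, step $t$ adds
$$\beta\phi_t\big((\phi_{t+1}-\phi_t)^\top\hat Y^j_t+\tilde\zeta^j_t\big)$$
to the difference. Choose
$$\tilde\zeta^j_t=-(\phi_{t+1}-\phi_t)^\top\hat Y^j_t-\beta^{-1}\sum_\nu\mathbf 1\{s_t=s^{(\nu)}\}\,(\Phi_0^{-1}\hat Y^j_t)_\nu .\tag{9}$$
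This is realized by $\zeta_t=\tilde\zeta_t+\beta\sum_{t'<t}\tilde\zeta_{t'}$, which does not depend on $\xi$.

Use the coordinates $\Phi_0^{-1}\hat Y$. Inside $Z$, a visit to $s^{(\nu)}$ now resets coordinate $\nu$ to zero, and local steps have no other effect. Each consensus step moves a nonzero value by at most one hop. So, for $m<G$, coordinate $\nu$ still vanishes up to distance $G-m$ at the message time $m$ rounds after a reset.

The zero initialization acts as a reset in round $0$. Since the sequence is good, all coordinates vanish at agents $1$ and $N-1$ at every message time. By induction the two views coincide.

**Step 2: size of the shift.** Let $Y$ be the solution of the same recursion with $\zeta=0$. For $j\in Z$,
$$|(H^mX(s))_j|\le\min\{\Delta,\sqrt Ne^{-gm}\}\le N^{1/4}\sqrt\Delta\,e^{-gm/2}.$$
Expanding $Y$ as in (2) and using $4h\le g$ gives $\|Y^j_t\|\le C\beta TN^{1/4}\sqrt\Delta$ on $Z$.

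Let $E=\Phi_0^{-1}(\hat Y-Y)$, a matrix with one column per agent. It evolves as follows.

- Outside $Z$, a local step multiplies a column by $\Phi_0^{-1}B_t\Phi_0$, whose norm is at most $1+2\beta M^2$.
- Inside $Z$, a local step applies a coordinate projection and adds a vector of norm at most $4M\|Y^j_t\|$.
- A consensus step multiplies the Frobenius norm $\|E\|_F$ by at most $e^{-g}$.

Since $2hM^2\le g$, the product of these factors over any time interval is at most $e^g\le2$. Therefore $\|\hat Y^j_t\|\le\beta(MT)^C\sqrt\Delta$ on $Z$. By (9), $\sum_{j,t}|\zeta^j_t|\le(MT)^C\sqrt\Delta$.

Finally, for independent uniform noise, $\mathrm{TV}(\xi,\xi+\zeta)\le\sum_{j,t}|\zeta^j_t|/(2\sigma)$. Averaging over state sequences proves the lemma. ∎

### B.2 Proof of Lemma 5

**Step 1: an upper bound on visibility.** Let $x\in[-1,1]^{N-1}$ vanish wherever $d(j)\le G$. We claim that
$$[x]_G^2\le CN^4\,\omega(x),\qquad \omega(x):=\max_{q\in\Omega}\Big(\Big|\sum_jx_jq^{j-G}\Big|+\Big|\sum_jx_j(bq/a)^{N-j-G}\Big|\Big).\tag{10}$$

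Take $|z|=e^{-g}$. By Rouché's theorem, $q=z(a+a_0q+bq^2)$ has exactly one root $q$ in the unit disc. This root lies in $\Omega$ and satisfies $0<|q|\le e^{-g}$. The other root is $1/q'$, where $q'=bq/a$.

Write $Q=Q_x(q)$ and $Q^*=\sum_jx_jq'^{\,N-j}$. Applying (6) at both roots and solving gives
$$za\,u_1=\frac{Q-q^NQ^*}{1-(qq')^N},\qquad zb\,u_{N-1}=\frac{Q^*-q'^NQ}{1-(qq')^N}.$$
The denominators have modulus at least $c/N^2$.

Near the observer the recurrence for $u$ is homogeneous, with characteristic roots $1/q$ and $q'$. So, for $1\le j\le G$,
$$u_j=u_1\sum_{k=0}^{j-1}q^{-k}q'^{\,j-1-k}.$$
Hence $|u_j|\le N|q|^{-G}|u_1|$, and likewise $|u_{N-j}|\le N|q'|^{-G}|u_{N-1}|$. It follows that $|u_j|\le CN^3\omega(x)$ whenever $d(j)\le G$.

Cauchy's estimate gives $|(H^mx)_j|\le CN^3e^{gm}\omega(x)$. Multiplying by the bound $|(H^mx)_j|\le\sqrt Ne^{-gm}$ proves (10).

**Step 2: the shape of $\Omega$.** Let $\alpha=1$ if $a=b$, and $\alpha=2$ otherwise. We claim that
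$$|1-q|^\alpha\le C(1-|q|)\qquad\text{on }\Omega.\tag{11}$$
With $v=1-q$, we have
$$|a+a_0q|^2=(a+a_0)(a+a_0|q|^2)-aa_0|v|^2 .$$
So on $\Omega$, $|q|\le|a+a_0q|+b\le1-aa_0|v|^2/2$. This proves (11) for $\alpha=2$, and also for $\alpha=1$ when $|v|$ is bounded below.

If $a=b$ and $|v|$ is small, (7) forces $\operatorname{Re}(v^2)\ge-C|v|^3$. Since $\operatorname{Re}v\ge0$, this gives $\operatorname{Re}v\ge|v|/2$. Hence $1-|q|^2=2\operatorname{Re}v-|v|^2\ge|v|/2$.

**Step 3: a short summary of a block.** Let $\ell=\lfloor d(i)/4\rfloor$ if $a=b$, and $\ell=\lfloor i/4\rfloor$ otherwise. The hypothesis on $\lambda$ ensures $\ell\ge\lambda$ and $\ell\ge cD(i)^{1+\alpha}$. For $y\in[0,1]^\ell$, put
$$p_y(q)=q^\ell\sum_{k=0}^{\ell-1}y_kq^k .$$

Where $|q|\le1-\lambda/\ell$, any two such polynomials differ by at most $Ne^{-\lambda}$. By (11), the rest of $\Omega$ is covered by $C(\ell/\lambda)^{1-1/\alpha}$ discs of radius $\lambda/\ell$ with centers in the closed unit disc.

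On each concentric disc of twice the radius, $|p_y|\le\ell e^{4\lambda}\le e^{5\lambda}$. After rescaling the smaller disc to radius one, the $k$-th Taylor coefficient is therefore at most $e^{5\lambda}2^{-k}$ in modulus.

For each disc, record the first $\lceil C\lambda\rceil$ rescaled coefficients, rounded to precision $e^{-C\lambda}$. If $a=b$, also record these data for the reversal of $y$. Call the record $\Sigma_0(y)$. It has two properties.

- The logarithm of its number of values is at most $\mathcal H=C\lambda^2(\ell/\lambda)^{1-1/\alpha}$.
- Equal records imply $\max_\Omega|p_y-p_{y'}|\le Ne^{-\lambda}$. If $a=b$, the same holds for the reversals.

**Step 4: placing the target.** Let $y$ have i.i.d. entries with the given law. By the chain rule,
$$\sum_k\mathrm I(y_k;\Sigma_0\mid y_{k+1},\dots,y_{\ell-1})\le\mathcal H .$$
By independence, there are an index $k$ and fixed values $y^*$ of the later entries such that
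$$\mathrm I\big(y_k;\Sigma_0(y_0,\dots,y_k,y^*)\big)\le\frac{\mathcal H}{\ell}\le C\Big(\frac{\lambda}{D(i)}\Big)^{1+1/\alpha}\le C\Big(\frac{\lambda}{D(i)}\Big)^{3/2}.$$

Set $J=\{i-k,\dots,i\}$ and $\Sigma(x_J)=\Sigma_0(x_{i-k},\dots,x_i,y^*)$. All agents in $J$ are at distance greater than $G$, and property 1 holds.

For property 2, let $y,y'$ be the blocks $x_J,x'_J$ extended by $y^*$, and apply (10) to $x-x'$.

- The first sum equals $q^{\,i-k-G-\ell}(p_y-p_{y'})$, and the exponent is nonnegative.
- If $a=b$, the second sum equals $q^{\,N-i-G+k-2\ell+1}$ times the corresponding difference for the reversals. This exponent is also nonnegative.
- If $a>b$, the second sum is at most $N(b/a)^{(N-i)/2}\le Ne^{-\lambda}$ in modulus, because $\lambda\le c(N-i)$.

Thus $\omega(x-x')\le2Ne^{-\lambda}$, and (10) gives property 2. ∎

### B.3 Proof of Theorem 2

Let $\Lambda=\log(MKL)$. We may assume $\Lambda\le c\min\{D(i),Kd(i)/\tau\}$ for a small $c$, since otherwise (4) is at least one.

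Apply Lemma 5 to $x=R(s)$ with $\lambda=C_2\Lambda$, where $C_2$ is a large constant. Form $R'$ by replacing $x_J$ with a fixed representative of its $\Sigma$-class. Lemmas 4 and 5 give $\mathrm{TV}(V_R,V_{R'})\le2e^{-\Lambda}$ for every value of $R$.

The profile $R'$ is a function of $\Sigma(x_J)$ and of entries that are independent of $x_J$. By data processing,
$$\mathrm I(R^i(s);V_{R'})\le\mathrm I(x_i;\Sigma(x_J))\le C(\Lambda/D(i))^{3/2}.$$
By Pinsker's inequality and the triangle inequality, the distance in the theorem is at most $C(\Lambda/D(i))^{3/4}+4e^{-\Lambda}$. The last term is absorbed, because $e^{-\Lambda}\le1/N$. ∎

## C Proof of Theorem 3

Here $\tau\le2n+1$, so part 2 follows from Theorem 2. For part 1, Theorem 1 gives an attack with $M^Ce^{CN^\gamma}$ rounds. It remains to give one with $M^Ce^{CNK/n}$ rounds.

Fix states $s,s'$ on different feature coordinates, and a state $s''$ on a third coordinate. Divide the run into windows of $2N+4$ rounds. In a given window, let $t$ be the first step of its $(N+1)$-st round. Call the window *quiet* if
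$$(s_t,s_{t+1},s_{t+2})=(s,s',s'')$$
and no other step of the window visits these three coordinates. Windows are quiet independently, each with probability at least
$$(2n)^{-3}(1-3/n)^{(2N+4)K}\ge M^{-3}e^{-CNK/n}.$$

While a coordinate is not visited, its vector $x\in\mathbb R^N$ of values across agents changes only by $x\leftarrow Ax$. The observer knows entries $0$ and $1$ at each message time, and
$$a(A^mx)_{j+1}=(A^{m+1}x)_j-a_0(A^mx)_j-b(A^mx)_{j-1}.$$
Hence the messages of $N-1$ consecutive rounds determine $x$.

In a quiet window, the first $N$ rounds therefore determine each of the three coordinates, at every agent, up to the moment of its visit. The later rounds determine the coordinates of $s$ and $s'$ immediately after their visits.

Substituting these values into (1) yields $\tilde r^i_t$ and $\tilde r^i_{t+1}$ for every $i$. The observer thus obtains
$$(1-\beta)\tilde r^i_t-\tilde r^i_{t+1}=r^i_t-r^i_{t+1}.$$
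This number is within $2\sigma<1/2$ of the integer $R^i(s)-R^i(s')$, so rounding recovers that integer.

By a union bound, after $M^Ce^{CNK/n}$ rounds every such pair $(s,s')$ has had a quiet window, except with probability $e^{-N}$. These differences, together with $R^i(s_\circ)=0$, determine every table. ∎
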